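# Winner-take-all coding is optimal for fly-inspired associative learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The fruit fly olfactory circuit suggests a way to learn without forgetting: pass each input through a fixed neural code, and add the result to the weights of its own class. We ask which code is best for this rule. For two classes separated by margin $\gamma$, we prove that the smallest worst-case excess error over all codes with $m$ nonnegative firing rates is $\Phi(-\gamma\sqrt{2\ln m})+o(1)$ as $\gamma\to0$, where $\Phi$ is the normal distribution function. A random projection followed by winner-take-all attains this value. Sparsity is also necessary: a code with mean activity $f$ obeys the same lower bound with $1/f$ in place of $m$, however many neurons it has. These results are instances of a general coding theorem. When the label depends on one of many attributes, the exponential growth rate of the number of neurons required is a channel capacity, and a code with one active neuron attains it. Finally, signed codes and class-mean readouts also need exponentially many neurons.

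## Introduction

Shen, Dasgupta and Navlakha [1] proposed the FlyModel, a two-layer circuit for continual learning. Its first layer expands the input at random and keeps only the most active neurons. Its second layer strengthens the synapses from these neurons to the correct class and leaves the others unchanged. The final weights do not depend on the order of the examples, so nothing is lost when classes arrive one at a time. In their experiments, replacing the sparse code by a dense one destroyed performance. They also proved that sparse coding suffices for noisy copies of well-separated prototypes.

Their broader aim was to explain the circuit by comparing it with alternative designs. Experiments can test only a few alternatives. Could some other first layer, perhaps one with graded and overlapping responses, do much better?

The closest theory falls into three groups: 1) capacity calculations, which analyze Hebbian learning for particular codes and random inputs [2–5]; 2) approximation and classification guarantees for expand-and-sparsify codes, with rates that depend on the dimension of the data [6, 7]; and 3) communication bounds, which count the bits that a task-independent message must contain [8–11]. The first two groups do not optimize over all codes. The third applies to codes with one active neuron, whose identity is a message of $\log_2 m$ bits. A general code has $m$ real coordinates and can preserve its input exactly, so counting bits does not limit it.

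Here, we optimize over all nonnegative codes. We show that in the worst case the associative rule can use only $\log_2 m$ bits of whatever the code preserves. This determines the optimal error, including the constant in the exponent of $m$, and shows that random expansion followed by winner-take-all attains it.

## Results

### The circuit and its design space

**Coding.** A *code* with $m$ neurons is a possibly random map $\phi$ from inputs to $[0,\infty)^m$, drawn independently of the data. We place no limit on the complexity of $\phi$. A *single-winner* code takes values among the standard basis vectors.

**Associative learning.** An example $(x,y)$ adds $\phi(x)$ to the weight vector of class $y$. This is the update of [1], without decay and with a learning rate small enough to avoid saturation. After many examples from a distribution $D$, in any order, the weights are proportional to
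$$w_y=\mathbb E_{(z,y')\sim D}\big[\phi(z)\,\mathbf 1\{y'=y\}\big].$$
The circuit predicts $\arg\max_y w_y\cdot\phi(x)$, with ties going to the earliest label. We write $\operatorname{err}(\phi,D)$ for its error probability over the code and a fresh example.

### Random winner-take-all coding is optimal for linearly separable classes

Let inputs be unit vectors in $\mathbb R^d$, and let the labels be $+1$ and $-1$. Write
$$\operatorname{opt}_\gamma(D)=\inf_{\|v\|=1}\Pr_D[\,y\,v\cdot x<\gamma\,].$$
This is zero when the classes are separated by margin $\gamma$.

**Definition 1.** The optimal excess error with $m$ neurons is
$$\mathcal E(m,\gamma)=\sup_d\ \inf_\phi\ \sup_D\ \big[\operatorname{err}(\phi,D)-\operatorname{opt}_\gamma(D)\big].$$

The *random winner-take-all code* draws independent standard Gaussian vectors $\theta_1,\dots,\theta_m$ and activates only the neuron that maximizes $\theta_i\cdot x$.

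**Theorem 2.** *As $\gamma\to0$, uniformly in $m$,*
$$\mathcal E(m,\gamma)=\Phi\big(-\gamma\sqrt{2\ln m}\big)+o(1).$$

*(a) The random winner-take-all code attains this bound in every dimension.*

*(b) The lower bound holds even if we require $\operatorname{opt}_\gamma(D)\le e^{-1/\gamma}$.*

*(c) For codes whose largest firing rate is 1 on every input, as in the FlyModel, it holds even if we require $\operatorname{opt}_\gamma(D)=0$.*

Thus, the number of neurons needed for a fixed excess error $\varepsilon\in(0,1/2)$ satisfies
$$\ln m=(1+o(1))\,\frac{\Phi^{-1}(\varepsilon)^2}{2\gamma^2}.$$
Part (a) requires no prototypes and no cluster structure. All proofs are in the Methods.

### Sparsity and expansion cannot be avoided

Can additional neurons make up for a dense code?

**Theorem 3.** *Consider codes with any number of neurons, with rates in $[0,1]$, and with mean rate at least $f$ on every input. Their optimal excess error is $\Phi(-\gamma\sqrt{2\ln(1/f)})+o(1)$ as $\gamma\to0$, uniformly in $f\in(0,1]$.*

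Hence, beating chance by a fixed amount requires mean activity $e^{-\Omega(1/\gamma^2)}$.

One might also allow negative rates, or divide each weight vector by the size of its class. The second change gives the class-mean readout analyzed in [1], which agrees with ours when the classes have equal frequencies. Neither change removes the exponential cost.

**Theorem 4.** *There is a constant $\varepsilon_0>0$ such that the following holds for small $\gamma$ and $d\ge 2+1/(4\gamma^2)$. If a code with values in $\mathbb R^m$ has excess error at most $\varepsilon_0$ on every distribution with equal class frequencies, then $m\ge e^{1/(41\gamma^2)}$.*

### A channel capacity determines the number of neurons

The optimality of a single winner is not special to linear separation. Let $\Sigma$ be a finite alphabet with at least two symbols. Let $H$ be a nonempty set of rules, each mapping a nonempty subset of $\Sigma$ to the labels $[k]$. An input $x\in\Sigma^n$ has $n$ attributes, and the code does not know which attribute or rule will matter. The benchmark is
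$$\operatorname{opt}_H(D)=\min_{j\in[n],\,h\in H}\Pr_D[h(x_j)\ne y],$$
where an undefined value counts as an error.

Consider a channel $W$ that receives one symbol $s$ and outputs a list of guesses $(Y_h)_{h\in H}$. Let $I_\nu(W)$ be the mutual information, in nats, between an input with law $\nu$ and the output. The capacity of $W$ is $\max_\nu I_\nu(W)$.

**Definition 5.** $E_H(R)$ is the minimum, over channels of capacity at most $R$, of
$$\max_{h\in H,\ s\in\operatorname{dom}h}\Pr[Y_h\ne h(s)\mid s].$$

**Theorem 6.** *If $(\ln m)/n\to R\in(0,\infty)$ as $n\to\infty$, then*
$$\inf_\phi\sup_D\big[\operatorname{err}(\phi,D)-\operatorname{opt}_H(D)\big]\longrightarrow E_H(R).$$
*The limit is attained by single-winner codes.*

For example, suppose the label is one of $n$ input bits. Then excess error $\varepsilon<1/2$ takes $2^{(1-h_2(\varepsilon)+o(1))n}$ neurons, where $h_2$ is the binary entropy.

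### Why additional active neurons do not help

We outline the lower bound. Fix a test input $x$, and average its similarity $\phi(x)\cdot\phi(z)$ to a training input $z$ over all attributes of $z$ except the relevant one. The result is a tuning curve $\kappa$ on $\Sigma$, and this curve determines the prediction.

We draw the distributions of the irrelevant attributes at random, and add a tiny mass of distractors to one class. Some distractors have slightly altered attribute frequencies. They take over the prediction unless $\kappa$ is *calibrated*, meaning that $\kappa(s)$ is proportional to the likelihood of observing $\kappa$ when the true symbol is $s$.

For a calibrated curve, narrowing an attribute toward its true value raises the log-similarity by the information that the curve carries. The total rise over all attributes is at most about $\ln m$. A second kind of distractor prevents the code from letting the similarity fall in order to raise it again. Thus, each attribute receives only $(\ln m)/n$ nats.

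## Discussion

These results justify the pairing of the two layers in the FlyModel. Once the second layer is associative, random expansion with winner-take-all is an optimal first layer, and both sparsity and expansion are forced. They also show what this design costs. With interleaved data and an error-driven readout, $O(\gamma^{-2}\log(1/\varepsilon))$ dense random features suffice [12].

The results have limits. They concern worst-case distributions and the limit of many examples, and the proof gives no rate for the $o(1)$ term. They do not say that the fly's own parameters, with about 100 active cells, are optimal for natural odors. The exact constant uses nonnegative rates and class frequencies that are close to equal but not identical. For signed codes or class means, Theorem 4 gives the order of the exponent, and we leave its constant open.

Several ingredients come from earlier work. Sending the index of the largest Gaussian appears in distributed correlation estimation [9], where it is optimal among messages of a given length [10]. Lemma 9 is a testing analogue of that fact. The upper bound in Theorem 6 is the reverse Shannon theorem [13]. Proposition 8, which reduces an arbitrary code to a channel, is the main new step. Adding one coordinate at a time follows the cavity method [14], and the calibration step is related to the characterization of the logarithmic scoring rule [15].

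## Methods

**Standard facts.** Let $\xi$ be a standard Gaussian vector.

- (G1) If $e$ takes values in $[0,1]$ and $0<\mathbb Ee(\xi)<1$, then $x\mapsto\Phi^{-1}(\mathbb Ee(x+\xi))$ is 1-Lipschitz [16].
- (G2) A law with relative entropy $I$ from that of $\xi$ can be coupled to $\xi$ with mean squared distance at most $2I$ [17].
- (G3) An $L$-Lipschitz function of $\xi$ has variance at most $L^2$. It deviates from its mean by $t$ or more with probability at most $2e^{-t^2/(2L^2)}$ [18].

### Upper bounds

With a single-winner code, the circuit predicts the most frequent label of the winning neuron. It is therefore at least as accurate as any other function of the winner.

**Proof of Theorem 2(a).** Fix a unit vector $v$, and decode the winner $i$ as $\operatorname{sign}(\theta_i\cdot v)$. Suppose $s=y\,v\cdot x\ge\gamma$. Then $y\,\theta_i\cdot v=sM+\sqrt{1-s^2}\,Z$, where $M$ is the maximum of $m$ standard normals and $Z$ is an independent standard normal. For every $\tau\ge0$, this gives
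$$\operatorname{err}(\phi,D)\le\operatorname{opt}_\gamma(D)+\Phi(-\gamma\tau)+\Phi(\tau)^m.$$
Take $\tau=(1-\delta)\sqrt{2\ln m}$ for any small fixed $\delta$. The last term vanishes as $m\to\infty$. For bounded $m$, use $\operatorname{err}\le1/2$. Taking $m=\lfloor1/f\rfloor$ also proves the upper bound in Theorem 3. ∎

**Proof of the upper bound in Theorem 6.** Take $0<R'<R''<R$, and let $W$ attain $E_H(R')$. Let $Q$ be its capacity-achieving output law, so that $\mathrm{KL}(W(\cdot|s)\,\|\,Q)\le R'$ for all $s$ [19].

Give each neuron an independent word $\omega\sim Q^n$ and a uniform threshold in $[0,1]$. The neuron accepts $x$ if its threshold is below $e^{-nR''}W^n(\omega|x)/Q^n(\omega)$. The first accepting neuron wins, and neuron 1 wins if none accepts.

By Chebyshev's inequality, the measure $\min\{W^n(\cdot|x),e^{nR''}Q^n\}$ has mass $1-o(1)$, uniformly in $x$. Hence some neuron accepts with probability $1-o(1)$, and the winning word is within $o(1)$ of $W^n(\cdot|x)$ in total variation. Reading the guess for $h$ at position $j$ gives excess error at most $E_H(R')+o(1)$. Finally, $E_H$ is convex and so continuous at $R$. ∎

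### From a code to a channel

Fix a distribution $\nu$ with full support on $\Sigma$. A *kernel* is a random nonnegative function $K(x,z)$ on $\Sigma^n\times\Sigma^n$. We extend functions linearly to measures, so that $K(x,\Pi)=\sum_z\Pi(z)K(x,z)$. The kernel predicts the label that maximizes $\sum_zD(z,y)K(x,z)$. A code corresponds to $K(x,z)=\phi(x)\cdot\phi(z)$.

Say that $K$ has *size at most $N$* if
$$\mathbb E\big[K(x,\Pi)/K(x,\nu^n)\big]\le N$$
whenever a point $x\sim\nu^n$ and a random distribution $\Pi$ with mean $\nu^n$ are jointly independent of $K$. Here $0/0=0$.

**Lemma 7.** *A kernel $\sum_{i\le m}a_i(x)b_i(z)$ with nonnegative factors has size at most $m$. The kernel of a code as in Theorem 3 has size at most $1/f$.*

*Proof.* Omit neurons that vanish identically from the sums below. In the first case, the ratio is at most $\sum_i b_i(\Pi)/b_i(\nu^n)$, which has mean at most $m$. In the second case, put $p_i=\phi_i(\nu^n)$. By Cauchy–Schwarz, the ratio is at most
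$$\frac{\|\phi(x)\|_1}{\sum_i\phi_i(x)p_i}\le\frac{\sum_i\phi_i(x)/p_i}{\|\phi(x)\|_1}.$$
The last numerator has mean at most $m$, and the denominator is at least $fm$. ∎

**The hard distribution.** A *task* $P$ is a distribution on $\Sigma\times[k]$. Let $\operatorname{Bayes}(P,W)$ be the least error in predicting the label after the symbol passes through a channel $W$. Fix a prior on tasks and a number $\delta>0$.

Let $e_s$ be the point mass at $s$. Let $\mu$ be the law of $B=(1-\lambda)e_S+\lambda B'$, where $S\sim\nu$ and $B'$ is independent and uniform on a small ball around $\nu$ in the simplex. Choose $\lambda>0$ so that the expected entropy of $B$ is at most $\delta$. Then $\mathbb EB=\nu$, and the support of $\mu$ contains an open subset of the simplex. All entries of $B$ and $\nu$ are at least some $c>0$.

We construct a random distribution $D_n$ in four steps.

1. Draw $B_1,\dots,B_n\sim\mu$ independently, and order the attributes uniformly at random. Let $A_r$ contain the first $r$ attributes. Let $\Pi_r$ be the product distribution with factor $B_l$ for $l\in A_r$ and factor $\nu$ elsewhere.

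2. List as $g_1,g_2,\dots$ the maps $B\mapsto p(B)(e_s-e_t)$, where $p$ is a monomial and $s,t\in\Sigma$. Obtain $\Pi_r^i$ from $\Pi_r$ by adding $n^{-1/12}g_i(B_l)$ to each factor $l\in A_r$. Define the distractor measures
$$O_r=\frac1{n+1}\sum_{r'=0}^r\Pi_{r'},\qquad O'_r=\sum_{i\ge1}2^{-i}\Pi_r^i.$$

3. Draw $r$ uniformly from $\{0,\dots,n-1\}$, and let $j$ be the attribute in position $r+1$. Draw $P$ from the prior. Set $\tilde P(s,y)\propto e^{\omega_y}P(s,y)$, with $\omega_y$ independent and uniform on $[0,\delta]$. The *main part* draws $(x_j,y)$ from $\tilde P$ and the other attributes independently from their factors in $\Pi_r$.

4. Draw $u$ uniformly from $[n^{3/4},2n^{3/4}]$ and $u'$ uniformly from $[n^{5/6},2n^{5/6}]$. Add $e^{-u}O_r+e^{-u'}O'_r$ to the main part with label 1, and normalize.

The distractors have mass at most $2e^{-n^{3/4}}$. For large $n$, every factor in steps 1 and 2 has entries at least $c/2$. Consequently, *exchanging one such factor for another changes $K(x,\cdot)$ by a factor of at most $2/c$*. We use this repeatedly.

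**Proposition 8.** *Suppose that kernels $K_n$, independent of $D_n$, have size at most $e^{(R+o(1))n}$ along a sequence $n\to\infty$. Then there is a channel $W$ on $\Sigma$ with*
$$I_\nu(W)\le R+\delta,\qquad \mathbb E\operatorname{Bayes}(P,W)\le\liminf_n\mathbb E\operatorname{err}(K_n,D_n)+\delta.$$

*Proof.* Pass to a subsequence attaining the lower limit, and write $K=K_n$. Until Step 4, draw $x_l\sim B_l$ independently for all $l$. When $K(x,\cdot)\not\equiv0$, define
$$L_r=\ln K(x,\Pi_r),\quad M_r=\ln K(x,O_r),\quad Z_r=M_r-L_r,\quad Z'_r=\ln K(x,O'_r)-L_r.$$
Let $G$ be the event that $K(x,\cdot)\not\equiv0$, $Z_r<u$ and $Z'_r<u'$. Define the tuning curve
$$\kappa(t)=K(x,\Pi_r^{j\leftarrow t})/K(x,\Pi_r),$$
where the superscript replaces factor $j$ by $e_t$. Set $\kappa\equiv1$ if $K(x,\cdot)\equiv0$.

The curve lies in the compact set $\{\kappa\ge0:\kappa(\nu)=1\}$. Along a further subsequence, the measures $\Pr[G,\ \kappa\in\cdot\mid x_j=s]$ therefore converge weakly to measures $Q_s$. Given $x_j$, the pair $(G,\kappa)$ is independent of $B_j$. So for continuous $\psi$,
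$$\mathbb E[\mathbf 1_G\,\psi(B_j,\kappa)]\to\int\sum_sB(s)\int\psi(B,\kappa)\,Q_s(d\kappa)\,\mu(dB).\tag{1}$$

*Step 1: The similarity grows at rate at most $R$.* Put $\bar Z_r=\min(Z_r,u)$. At every level,
$$\mathbf 1\{Z_r<u\}(L_{r+1}-L_r)\le(M_{r+1}-M_r)-(\bar Z_{r+1}-\bar Z_r).\tag{2}$$
If $Z_r<u$, this follows from $\bar Z_{r+1}\le Z_{r+1}$. Otherwise the right side is nonnegative, since $M_r$ is nondecreasing and $\bar Z_r=u$.

Sum (2) over the levels with $Z'_r<u'$. Since $Z'_{r+1}-Z'_r=O(1)$ and $u'$ is uniform on an interval of length $n^{5/6}$, these levels form $O(n^{1/6})$ consecutive runs in expectation. The $\bar Z$ terms telescope on each run to $O(n^{3/4})$, because $-\ln(n+1)\le\bar Z_r\le u$. The $M$ terms sum to at most
$$M_n-M_0=\ln\sum_{r=0}^n\frac{K(x,\Pi_r)}{K(x,\nu^n)}.$$
By the size bound and Jensen's inequality, their expected contribution is at most $(R+o(1))n$. Since $L_{r+1}-L_r=\ln\kappa(B_j)$, division by $n$ gives
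$$\limsup_n\mathbb E[\mathbf 1_G\ln\kappa(B_j)]\le R.\tag{3}$$

*Step 2: The similarity is stationary.* Fix $i$. Draw $z$ with probability proportional to $K(x,z)\Pi_{r+1}(z)$. For $l\in A_{r+1}$, put
$$X_l=\mathbb E_z\big[g_i(B_l)(z_l)/B_l(z_l)\big].$$
Then $|X_l|\le1/c$ and $X_j=\kappa(g_i(B_j))/\kappa(B_j)$. By Jensen's inequality and $\ln(1+t)\ge t-t^2$ for small $t$,
$$\ln\frac{K(x,\Pi^i_{r+1})}{K(x,\Pi_{r+1})}
=\ln\mathbb E_z\prod_{l\in A_{r+1}}\Big(1+n^{-1/12}\frac{g_i(B_l)(z_l)}{B_l(z_l)}\Big)
\ge n^{-1/12}\sum_lX_l-\frac{n^{5/6}}{c^2}.$$
On $G$, the left side is at most $Z'_{r+1}+i\ln2\le2n^{5/6}+O(1)$. The map $-g_i$ is also on our list. Hence $|\sum_lX_l|=O(n^{11/12})$ on $G$.

To pass from this sum to its term $X_j$, pick $l$ uniformly from $A_{r+1}$ and move it to position $r+1$, keeping the other attributes in order. The new ordering is again uniform, and $A_{r+1}$ is unchanged. Each earlier set $A_{r'}$ changes in at most two elements, so $Z_r$ and $Z'_r$ change by $O(1)$. The randomness of $u,u'$ implies that $\mathbf 1_G$ changes with probability $o(1)$. Therefore
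$$\mathbb E[\mathbf 1_GX_j]=\mathbb E\Big[\frac{\mathbf 1_G}{r+1}\sum_{l\in A_{r+1}}X_l\Big]+o(1)\to0.\tag{4}$$

The same exchange applies with $\mathbf 1\{x_l=s\}-\nu(s)$ in place of $X_l$. In that case the average vanishes by the law of large numbers. It follows that all the measures $Q_s$ have the same total mass $q$.

*Step 3: Stationarity forces calibration.* For $B\in(0,\infty)^\Sigma$, define
$$F_t(B)=\sum_sB(s)\int\frac{\kappa(t)}{\kappa(B)}\,Q_s(d\kappa).$$
By (1) and (4), each difference $F_t-F_{t'}$ is orthogonal to every monomial in $L^2(\mu)$. Since it is continuous, it vanishes on the support of $\mu$. There we also have $\sum_tB(t)F_t(B)=q$, so $F_t=q$. As $F_t$ is homogeneous of degree zero, it is constant on an open subset of $\mathbb R^\Sigma$.

Differentiating in $B(s)$ on that set gives
$$\int\frac{\kappa(t)}{\kappa(B)}\,Q_s(d\kappa)=\sum_{s'}B(s')\int\frac{\kappa(s)\kappa(t)}{\kappa(B)^2}\,Q_{s'}(d\kappa).$$
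The right side is symmetric in $s$ and $t$. Thus the signed measure $\chi=\kappa(t)Q_s-\kappa(s)Q_t$ satisfies $\int\kappa(B)^{-1}d\chi=0$ on an open set.

Take derivatives of all orders at a point $B_0$ of this set. They show that $\kappa(B_0)^{-1}\chi$ annihilates every polynomial in the vector $\kappa/\kappa(B_0)$. This vector determines $\kappa$, because $\kappa(\nu)=1$. By Stone–Weierstrass, $\chi=0$. Multiplying by $\nu(t)$ and summing over $t$ yields
$$Q_s(d\kappa)=\kappa(s)\,Q(d\kappa),\qquad Q=\sum_t\nu(t)Q_t.\tag{5}$$

Let $W$ be the channel that, on input $s$, outputs a curve according to $Q_s$ and outputs an erasure with probability $1-q$. Draw $B\sim\mu$, then $S\sim B$, then $Y\sim W(\cdot|S)$. By (5), (1) and (3),
$$I(B;Y)=\iint\kappa(B)\ln\kappa(B)\,Q(d\kappa)\,\mu(dB)\le R.$$
The conditional entropy of $S$ given $B$ is at most $\delta$. Hence $I_\nu(W)=I(S;Y)\le R+\delta$.

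*Step 4: The prediction is a decoder for $W$.* Draw a test example from the main part of $D_n$. Conditional on $\tilde P$ and on $(x_j,y)=(s,y)$, the pair $(G,\kappa)$ has the law used to define $Q_s$. Up to a common positive factor, class $y'$ receives the score
$$\sum_t\tilde P(t,y')\kappa(t)+\mathbf 1\{y'=1\}\big(e^{Z_r-u}+e^{Z'_r-u'}\big).\tag{6}$$
The first term is at most $1/c$. With probability $1-o(1)$, both $|Z_r-u|$ and $|Z'_r-u'|$ exceed $2n^{2/3}$. In that case class 1 wins outside $G$, and the distractor term is $o(1)$ on $G$. Class 1 also wins when $K(x,\cdot)\equiv0$.

By (5), $\kappa(s)>0$ for $Q_s$-almost every curve, so the true class has a positive limiting score. The random factors $e^{\omega_y}$ make ties between positive scores a null event. By the continuous mapping theorem, the expected error converges to that of a decoder for $W$. This decoder predicts 1 on an erasure and otherwise maximizes the first term of (6). Its error is at least $\operatorname{Bayes}(\tilde P,W)$. Since $\tilde P\ge e^{-\delta}P$, this is at least $\operatorname{Bayes}(P,W)-\delta$. ∎

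**Remark.** Step 4 is unchanged if the distractor term in (6) is multiplied by any factor between $e^{-n^{2/3}}$ and $e^{n^{2/3}}$. It is also unchanged if each score in (6) is perturbed by $o(1)$ in probability.

### Exact lower bounds

**Proof of the lower bound in Theorem 6.** Let $e$ be the lower limit of the optimal excess error, and suppose that $e<E_H(R)$. For a distribution $p$ on pairs $(h,s)$ with $s\in\operatorname{dom}h$, let $\operatorname{err}_p(W)$ be the average error of the guess $Y_h$. By compactness,
$$\min_W\ \max_{t\in[0,1],\,\nu,\,p}\ \big[t(I_\nu(W)-R)+(1-t)(\operatorname{err}_p(W)-e)\big]>0.$$
The bracket is continuous, convex in $W$, and concave in $(t\nu,(1-t)p)$. By the minimax theorem, a single choice of $t,\nu,p$ keeps it above a positive constant for all $W$. By uniform continuity, we may take $\nu$ to have full support.

Draw $h$ from its marginal under $p$, and let $P$ be the conditional law of $(s,h(s))$. Then $\operatorname{opt}_H(D_n)\to0$. Apply Proposition 8 to codes whose excess errors tend to $e$. Replace the output of the resulting channel by its list of Bayes guesses, which cannot increase the information. We obtain $I_\nu(W)\le R+\delta$ and $\operatorname{err}_p(W)\le e+\delta$. This is a contradiction for small $\delta$. ∎

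**Lemma 9.** *Let $X,V$ be standard Gaussian vectors with coordinatewise correlation $\rho\in(0,1)$, and let $y$ be an independent uniform sign. Let $Y$ be produced from $X$ by a channel with $I(X;Y)\le R$. Then every guess of $y$ from $(Y,yV)$ has error at least*
$$\Phi\big(-L(1+\sqrt{2R})\big),\qquad L=\rho/\sqrt{1-\rho^2}.$$

*Proof.* Fix $Y$, and let $e(v)$ be the error probability given $V=v$. Averaging over $y$ shows that $e(v)+e(-v)=1$. Hence
$$\psi_Y(x)=\Phi^{-1}\big(\mathbb E\,e(\rho x+\sqrt{1-\rho^2}\,\xi)\big)$$
is odd, and it is $L$-Lipschitz by (G1). By (G3), its Gaussian $L^2$ norm is at most $L$.

Let $I_Y$ be the relative entropy of the conditional law of $X$ from the Gaussian. By (G2), the $L^2$ norm of $\psi_Y$ under this conditional law is at most $L(1+\sqrt{2I_Y})$. Since $\mathbb EI_Y\le R$, Minkowski's inequality gives $\mathbb E\psi_Y(X)^2\le L^2(1+\sqrt{2R})^2$. The error equals $\mathbb E\Phi(\psi_Y(X))$. The claim follows because $t\mapsto\Phi(-\sqrt t)$ is convex and decreasing. ∎

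**Proof of Theorem 2(b) and the lower bound in Theorem 3.** It suffices to consider sequences with $\gamma\to0$ and $\gamma^2\ln m\to\alpha<\infty$. Fix small $\rho,\delta>0$, and put $\rho'=(1-\delta)\rho$.

Take $X,V,y$ as in Lemma 9, in dimension $d_0$. Let $\Sigma$ be a finite net of the unit sphere. Let $S$ be the net point nearest to $X/\|X\|$, and let $\nu$ be its law. Put $v=yV/\|V\|$. For large $d_0$ and a fine net, $y\,v\cdot S\ge\rho'$ with probability at least $1-\delta$.

Let $P$ be the law of $(S,y)$ given $yV$, after moving each example that violates this inequality to the net point nearest $yv$. Then $P$ has margin $\rho'$. The move changes the average Bayes error through any channel by at most $\delta$.

Set $n=\lfloor(\rho'/\gamma)^2\rfloor$, and embed $z\in\Sigma^n$ as the unit vector $\bar z=(z_1,\dots,z_n)/\sqrt n$. The main part of $D_n$ has margin at least $\gamma$, witnessed by $v$ in block $j$. The distractors have mass below $e^{-1/\gamma}$ for small $\gamma$. Lemma 7, Proposition 8 with $R=\alpha/\rho'^2$, and Lemma 9 give
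$$\liminf\mathbb E\operatorname{err}\ \ge\ \Phi\Big(-\frac{\rho}{\sqrt{1-\rho^2}}\Big(1+\sqrt{2\alpha/\rho'^2+2\delta}\Big)\Big)-2\delta.$$
The right side tends to $\Phi(-\sqrt{2\alpha})$ as $\rho,\delta\to0$. For Theorem 3, replace $m$ by $1/f$ and use the second part of Lemma 7. ∎

**Proof of Theorem 2(c).** We smooth the code so that the distractors can be moved to the correct side of the separator. Fix a small $\sigma>0$. Repeat the preceding construction with
$$n=\lfloor((1-\sigma)\rho'/\gamma)^2\rfloor,\qquad R=\alpha/((1-\sigma)\rho')^2,\qquad \zeta=e^{-(2R+2)n}.$$
Let $\Gamma$ be a $d\times nd_0$ standard Gaussian matrix. Present $z$ as the unit vector $\iota(z,\xi)$ in the direction $\sqrt{1-\sigma^2}\,\Gamma\bar z+\sigma\xi$, with fresh noise $\xi$ for each example. Use the kernel with factors
$$a_i(x)=\phi_i(\iota(x,\xi_0)),\qquad b_i(z)=\zeta+\mathbb E_\xi\,\phi_i(\iota(z,\xi)),$$
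where $\xi_0$ is the noise of the test example.

Regard $\ln b_i(z)$ as a function of $\Gamma\bar z$. Its gradient is $\sqrt{1-\sigma^2}/\sigma$ times the mean of a law whose density relative to the Gaussian is at most $2/\zeta$. By (G2), the gradient has norm $O(\sqrt n)$.

Suppose that $z,z'$ differ in one attribute, so $\|\bar z-\bar z'\|\le2/\sqrt n$. The vectors $\Gamma(\bar z+\bar z')$ and $\Gamma(\bar z-\bar z')$ are independent. Given the first, $\ln(b_i(z)/b_i(z'))$ is an odd, $O(1)$-Lipschitz function of a standard Gaussian vector. Apply (G3) and a union bound over the $e^{O(n)}$ triples $(i,z,z')$. With probability $1-o(1)$, all these log-ratios have magnitude at most $n^{2/3}$.

Now overwrite attribute $j$ of every distractor by the net point nearest $v$. This changes the distractor score by a factor allowed in the Remark, and every example now has margin $\rho'/\sqrt n$. As $d\to\infty$, the map $\iota$ scales these margins by $\sqrt{1-\sigma^2}>1-\sigma$. So for large $d$, outside a set of matrices $\Gamma$ of probability $o(1)$, a mass of at most $\zeta$ violates margin $\gamma$. Move that mass to points that satisfy it. The resulting distribution is exactly separable, and the code's scores differ from the kernel's by at most $2m\zeta$.

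It remains to compare this difference with $K(x,\Pi_r)$. Assign to each presented input a neuron whose rate is 1. Then $K(x,\Pi_r)$ is at least the probability that a fresh input from $\Pi_r$ is assigned the same neuron as $x$. It is therefore below $e^{-(R+1)n}$ with probability at most $me^{-(R+1)n}=o(1)$. Otherwise, the perturbation of (6) is $O(me^{-(R+1)n})=o(1)$. The Remark applies, and letting $\sigma\to0$ completes the proof. ∎

### Signed codes and class means

**Proof of Theorem 4.** Write $\varepsilon=\varepsilon_0$ and $n=\lfloor1/(4\gamma^2)\rfloor$. Embed $x\in\{\pm1\}^n$ as $(x/\sqrt n,1,0)/\sqrt2$, and add the point $\star=(0,0,1)$. Labeling the cube by one coordinate has margin $\gamma$ for either label of $\star$. So does separating the whole cube from $\star$.

With equal class frequencies, predictions are unchanged if we use $K(x,z)=\phi(x)\cdot(\phi(z)-\phi(\star))$. Mass at $\star$ can thus balance the classes without affecting the scores.

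Draw independent $b_l$ with uniform signs and with $|b_l|$ uniform on $[1-\varepsilon,1]$. Draw $x_l\in\{\pm1\}$ with mean $b_l$. Let $\Pi_r$ be the product distribution with means $b_1,\dots,b_r,0,\dots,0$. Put
$$F_r=K(x,\Pi_r),\qquad A=\mathbb E_{z\sim\Pi_0}|K(x,z)|.$$
Then $F_{r+1}=F_r+b_{r+1}F'_r$, where $F'_r$ depends only on $\phi$, $x$ and $b_1,\dots,b_r$. We test the code on three kinds of distribution.

1. Give $\Pi_r$ label $-1$ and $\star$ label $+1$. This shows that $\Pr[F_r\le0]\le2\varepsilon$.

2. Label $\Pi_r$ by coordinate $r+1$. Give its two halves masses $1/2$ and $1/6$, in either order, and balance with $\star$. The score differences are positive multiples of $2F'_r\pm F_r$. Hence $\Pr[x_{r+1}F'_r<|F_r|/2]\le6\varepsilon$.

3. Take the first test with $r=0$. Add each cube point $z$ with mass $n^{-3}2^{-n}|C_z|$ and label $\operatorname{sign}C_z$, where the $C_z$ are independent standard Cauchy variables. Balance with $\star$ and normalize. The added mass is $o(1)$ with probability $1-o(1)$. The score difference is a positive multiple of $-F_0/2+n^{-3}AC$, with $C$ standard Cauchy. Since $\Pr[C\ge1]=1/4$, we get $\Pr[F_0\le2A/n^3]\le8\varepsilon+o(1)$.

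By the first two tests, each step satisfies $F_{r+1}\ge\frac54F_r>0$ except with probability $9\varepsilon$. Given $\phi,x,b_1,\dots,b_r$, the density of $b_{r+1}$ is at most $1/\varepsilon$. So if $F_r\ne0$ and $t\le1/2$, the conditional probability that $|F_{r+1}/F_r|\le t$ is at most $4t/\varepsilon$. The negative part of $\ln|F_{r+1}/F_r|$ therefore has mean $O(\varepsilon\ln(1/\varepsilon))$. For small $\varepsilon$, Markov's inequality and the third test give
$$|F_n|\ge2e^{n/10}A/n^3>0\quad\text{with probability at least }1/2.$$

The functions $K(x,\cdot)$ span a subspace of $L^1(\Pi_0)$ of dimension at most $m$. By Auerbach's lemma, this subspace has a basis of unit vectors $f_i$ whose coordinate functionals have norm one. Hence $|K(x,z)|\le A\sum_i|f_i(z)|$. Since $\mathbb E\Pi_n=\Pi_0$, it follows that $\mathbb E[|F_n|/A]\le m$. Thus $m\ge e^{n/10}/n^3$, which exceeds $e^{1/(41\gamma^2)}$ for small $\gamma$. ∎
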